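# A Newton–Krylov method with efficiency ratio of order $n\ln n$ when gradients cost $O(n)$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the local efficiency, in exact arithmetic, of methods for minimizing a function of $n$ variables whose Hessian is Lipschitz continuous and is positive definite at the solution. A gradient costs $Q_g$ operations and a Hessian costs $\mu nQ_g$, where $\mu\le1$ is bounded away from zero. Deng, Zhang and Zhong proved that the efficiency ratio of a Newton-PCG method over Newton's method is asymptotically at least $\log_2n$. We construct a deterministic method which retains this bound and whose ratio is also asymptotically at least
$$\frac{\mu Q_g+n^2/6}{Q_g+2n}\,\log_2\min\{n,\sqrt{Q_g+2n}\}.$$
For $Q_g=O(n)$ this is of order $n\ln n$, whereas the usual analysis of the matrix-free Newton-CG method gives order $n$. For $Q_g\ge n$, the new bound is optimal up to a constant factor among deterministic black-box methods with a uniform radius of local convergence.

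**Keywords:** unconstrained optimization, Newton's method, block Krylov method, block Hankel matrix, efficiency.

## 1 Introduction

This paper is concerned with the efficiency of local methods for the problem
$$\min f(x),\qquad x\in R^n, \tag{1.1}$$
when $n$ is large. Following Ostrowski [1], efficiency means the logarithm of the convergence order divided by the cost of attaining that order. The costs $Q_g$ of a gradient and $Q_H$ of a Hessian are assumed to satisfy
$$Q_H=\mu nQ_g,\qquad 0<\mu\le1. \tag{1.2}$$

Extending ref. [2], Deng, Zhang and Zhong [3] analyzed a method in which a Cholesky factorization step is followed by several preconditioned conjugate gradient (PCG) steps. Their main result, Theorem 5.6 of ref. [3], says that its efficiency ratio over Newton's method is at least $(1-o(1))\log_2n$, uniformly for $Q_g\ge0$ and $\mu$ bounded away from zero. This is an instance of the first of two known ways of gaining on Newton's method.

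(1) *Reusing the Hessian.* Every further step with an old Hessian raises the order of a cycle by one. This idea underlies Shamanskii's method [4] and Brent's efficiency analysis [5], and it gains a factor of order $\ln n$. Secant methods with dense updates [6] give a gain of the same order. All of these methods spend at least about $n^2$ operations per step.

(2) *Avoiding matrices.* The Newton equation can be solved by $n$ conjugate gradient (CG) iterations with gradient differences [7, 8]. When $Q_g\le n^2$, this gains a factor of order $n^2/(Q_g+n)$, but the order of convergence stays at 2.

Information from a CG run can also be kept as a preconditioner [9], and a dense Hessian can be inverted by fast matrix multiplication. However, a dense inverse does not combine the two gains when gradients are cheap. If $Q_g=O(n)$, applying it once costs as much, up to a constant factor, as a whole CG run. To our knowledge, the best ratio available in this case is of order $n$. The recent complexity bounds for lazy Hessians [10, 11] concern global evaluation counts and do not remove this arithmetic cost.

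We obtain both gains at once. The ratio $R$ of our method satisfies (Theorem 5.1)
$$R\ge(1-o(1))\max\Big\{\log_2n,\ \frac{\mu Q_g+n^2/6}{Q_g+2n}\log_2\min\{n,\sqrt{Q_g+2n}\}\Big\}, \tag{1.3}$$
with the same assumptions, efficiency measure and uniformity as in ref. [3]. This improves ref. [3] by an unbounded factor whenever $Q_g=o(n^2)$. Neither sparsity of the Hessian nor fast matrix multiplication is used. As a complement, we show that for $Q_g\ge n$ the order of growth in (1.3) cannot be exceeded by a deterministic black-box method with a uniform radius of convergence (Theorem 5.4).

The linear algebra comes from symbolic computation. Eberly, Giesbrecht, Giorgi, Storjohann and Villard [12, 13] factored an inverse through sparse block projections and a block Hankel matrix, and they reused this factorization in $p$-adic lifting for linear systems. Formula (2.2) below is their factorization with unequal block sizes, and Lemma 3.1 is a one-parameter variant of Theorem 2.1 of ref. [13]. The use of unequal block sizes to bring the number of matrix-vector products down to about $n$ is due to Coppersmith [14] and Kaltofen [15]. Our contribution is to turn these tools into a nonlinear iteration based on gradient differences, to prove its order for every positive definite Hessian at the solution, and to derive (1.3).

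Section 2 describes an algorithm model, and Section 3 bounds its efficiency. The parameters are fixed in Section 4. Section 5 compares the resulting algorithm with other methods, and Section 6 concludes.

## 2 An algorithm model

Let $n\ge2$. The model has integer parameters $1\le s\le t\le n$ and $m\ge1$. Put
$$p=\lceil n/s\rceil,\qquad q=\lceil n/t\rceil,\qquad N=p+q-1,\qquad \lambda=\lceil\ln n\rceil .$$

For $1\le\beta\le n$, let $U_\beta$ be the $n\times\beta$ matrix whose $(i,c)$ entry is 1 if $i\equiv c\pmod\beta$ and 0 otherwise. A product with $U_\beta$ or $U_\beta^T$ needs no multiplication and at most $n$ additions. Let $K_\beta(A)$ consist of the first $n$ columns of $[U_\beta,AU_\beta,A^2U_\beta,\dots]$. For a symmetric matrix $H$ and $\tau>0$, define
$$D=\mathrm{diag}(\tau^{n-1},\dots,\tau,1),\qquad A=DHD,\qquad G(H,\tau)=K_t(A)^TAK_s(A). \tag{2.1}$$
If $G=G(H,\tau)$ is nonsingular, then so are its three square factors, and
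$$H^{-1}=D\,K_s(A)\,G^{-1}K_t(A)^TD. \tag{2.2}$$
Moreover, $G$ is the leading $n\times n$ submatrix of the block Hankel matrix
$$(M_{i+j+1})_{0\le i<q,\ 0\le j<p},\qquad M_j=U_t^TA^jU_s\in R^{t\times s}. \tag{2.3}$$

Thus $sN$ products with $A$ determine $G$, and each later use of (2.2) needs only $N-1$ products. If $s$ is much smaller than $t$, these numbers are about $n$ and $n/s$. The Krylov matrices need not be stored.

At a base point $x$, the product $Aw$ is replaced by the difference
$$\mathcal A(w)=D\big(\nabla f(x+Dw)-\nabla f(x)\big). \tag{2.4}$$
Given an approximation $\widetilde G$ of $G$, the following procedure evaluates (2.2) approximately on a vector $r$.

**Algorithm Solve$(x,\widetilde G,r)$**

Step 1. Projection: set $w_0=Dr$ and $w_j=\mathcal A(w_{j-1})$ for $j=1,\dots,q-1$. Stack $U_t^Tw_0,\dots,U_t^Tw_{q-1}$, and let $b$ consist of the first $n$ entries.

Step 2. Hankel system: solve $\widetilde Gy=b$ by the method of Lemma 3.2. Pad $y$ with zeros to length $ps$ and split it into $y_0,\dots,y_{p-1}\in R^s$.

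Step 3. Horner's rule: set $z_{p-1}=U_sy_{p-1}$ and $z_j=\mathcal A(z_{j+1})+U_sy_j$ for $j=p-2,\dots,0$. Return $Dz_0$. □

**Algorithm NK$(s,t,m)$**

Given $x^0$, choose once and for all a number $\tau$ in
$$S=\{i/(4n^3): i=1,\dots,4n^3\}$$
which maximizes $|\det G(\nabla^2f(x^0),\tau)|$. Then repeat the cycle below. The first cycle starts from $x=x^0$, and each later one starts from the last iterate of its predecessor. The algorithm stops if the gradient at an iterate is zero.

**The cycle**

Step 1. Moments: evaluate $\nabla f(x)$, and set $h=\|\nabla f(x)\|_\infty$ and $W_0=hU_s$. For $j=1,\dots,N$, compute
$$W_j=\mathcal A(W_{j-1}),\qquad \widetilde M_j=h^{-1}U_t^TW_j,$$
where $\mathcal A$ is applied column by column.

Step 2. Preconditioner: let $\widetilde G$ be the leading $n\times n$ submatrix of (2.3) with $\widetilde M_j$ in place of $M_j$. It is represented by these blocks. Carry out the preprocessing of Lemma 3.2.

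Step 3. Inexact Newton steps: set $x_0=x$ and
$$x_i=x_{i-1}-\mathrm{Solve}\big(x,\widetilde G,\nabla f(x_{i-1})\big),\qquad i=1,\dots,m.\qquad\square$$

The choice of $\tau$ takes one Hessian and a number of operations polynomial in $n$. The cycles evaluate only gradients.

## 3 An efficiency analysis on Algorithm NK$(s,t,m)$

We use the assumptions of ref. [3].

**Assumption 1.** The Hessian $\nabla^2f$ is $L$-Lipschitz in a ball around the solution $x^*$ of (1.1).

**Assumption 2.** The matrix $\nabla^2f(x^*)$ is positive definite.

As in ref. [3], arithmetic is exact, and the cost is the number of multiplications and divisions, with evaluations charged at $Q_g$ and $Q_H$.

**Definition 3.1. Efficiency** (ref. [3]). For a sequence $y^k\to x^*$, let
$$\varrho(\{y^k\})=\liminf_{k\to\infty}\frac{\ln\|y^k-x^*\|}{\ln\|y^{k-1}-x^*\|}.$$
The efficiency of an algorithm is
$$\Gamma=\inf_{\{x^k\}}\ \sup_{\{y^k\}\subset\{x^k\}}\ \frac{\ln\varrho(\{y^k\})}{\limsup_k Q[y^{k-1},y^k]}. \tag{3.1}$$
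Here $Q[y^{k-1},y^k]$ is the cost of passing from $y^{k-1}$ to $y^k$. The infimum is over all infinite runs that converge to the solution of a problem satisfying Assumptions 1 and 2. A subsequence with unbounded costs contributes 0.

A cost that is paid only once does not affect $\Gamma$. The benchmark of ref. [3] for Newton's method with Cholesky factorization is
$$v^{\rm N}=\frac{\ln2}{Q_H+Q_g+Q_{\rm CF}},\qquad Q_{\rm CF}=\tfrac16n^3+\tfrac32n^2-\tfrac23n. \tag{3.2}$$
We write
$$Q=Q_g+2n$$
for the cost of one application of (2.4).

The aim of this section is Theorem 3.4. We first show that a suitable $\tau$ always exists, even if the Hessian has multiple eigenvalues.

**Lemma 3.1.** For every symmetric positive definite $H$ there is $\tau\in S$ with $\det G(H,\tau)\ne0$.

**Proof.** Fix $\beta\in\{s,t\}$. Let $K^{(d)}$ consist of the first $d$ columns of $K_\beta(A)$. For a set $I$ of $d$ row indices, let $\kappa_I(\tau)$ be the corresponding maximal minor of $K^{(d)}$. Put $I_d=\{n-d+1,\dots,n\}$. We prove the following claim by induction on those $d\in\{1,\dots,n\}$ with $d\equiv n\pmod\beta$.

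*There is an integer $\nu_d$ such that $\tau^{-\nu_d}\kappa_I(\tau)$ has a finite limit as $\tau\to0$ whenever $|I|=d$, and this limit is nonzero for $I=I_d$.*

If $d\le\beta$, then $K^{(d)}$ consists of the first $d$ columns of $U_\beta$. Its rows in $I_d$ form an identity matrix, because $n-d+1\equiv1\pmod\beta$. So $\nu_d=0$ works.

If $d>\beta$, put $e=d-\beta$. Then $K^{(d)}=[U_\beta,AK^{(e)}]$. Write $\pi(J)=\sum_{j\in J}(n-j)$. By the Cauchy–Binet formula, the minor of $AK^{(e)}$ on a set $J$ of $e$ rows is
$$\sum_{|J'|=e}\tau^{\pi(J)+\pi(J')}\det(H_{J,J'})\,\kappa_{J'}(\tau). \tag{3.3}$$
Among sets of size $e$, the unique minimizer of $\pi$ is $I_e$. Set $\nu_d=\nu_e+2\pi(I_e)$. After division by $\tau^{\nu_d}$, the minor (3.3) tends to 0 if $J\ne I_e$. If $J=I_e$, it tends to
$$\zeta=\det(H_{I_e,I_e})\lim_{\tau\to0}\tau^{-\nu_e}\kappa_{I_e}(\tau),$$
which is nonzero because $H$ is positive definite.

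Now apply the Laplace expansion along the first $\beta$ columns of $K^{(d)}$. It shows that every $\tau^{-\nu_d}\kappa_I$ has a finite limit. For $I=I_d$ the limit is $\pm\zeta$, since the rows of $U_\beta$ in $I_d\setminus I_e$ form an identity matrix. This proves the claim.

Taking $d=n$, we see that $K_s(A)$ and $K_t(A)$ are nonsingular for small $\tau>0$. Hence $\det G(H,\tau)$ is a nonzero polynomial in $\tau$. Its degree is at most $2(n-1)Nn<4n^3$, so it cannot vanish on all of $S$. □

For the Hankel systems we quote a result of Morf [16] and of Bitmead and Anderson [17]; see also ref. [15] and Chapter 5 of ref. [18]. Let $Z$ be the $n\times n$ lower shift matrix. Let $\mathsf M(n)=O(n\lambda^2)$ be the cost of fast multiplication of polynomials of degree less than $n$.

**Proposition.** Let $C\in R^{n\times n}$ be given by matrices $X,Y\in R^{n\times\alpha}$ with $C-ZCZ^T=XY^T$.

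(1) A product of $C$ or $C^T$ with a vector takes $O(\alpha\mathsf M(n))$ arithmetic operations.

(2) If all leading principal minors of $C$ are nonzero, then $C^{-1}$ can be written as a sum of $O(\alpha)$ products of two triangular Toeplitz matrices, and this representation can be computed deterministically in $O(\alpha^2\mathsf M(n)\lambda)$ operations. After that, a product of $C^{-1}$ with a vector takes $O(\alpha\mathsf M(n))$ operations.

**Lemma 3.2.** Let $\widetilde G$ be the leading $n\times n$ submatrix of a block Hankel matrix with given $t\times s$ blocks, and suppose that $\widetilde G$ is nonsingular. After a preprocessing of $O(t^2n\lambda^3)$ operations, every system $\widetilde Gy=b$ can be solved exactly in $O(tn\lambda^2)$ operations.

**Proof.** The entry of $\widetilde G$ in row $it+a$ and column $js+c$, where $1\le a\le t$ and $1\le c\le s$, depends only on $a$, $c$ and $i+j$. Group the rows by $a$, with $i$ increasing in each group. Group the columns by $c$, with $j$ decreasing in each group.

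The permuted matrix $T$ is a $t\times s$ array of rectangular Toeplitz blocks. Therefore $\Delta=T-ZTZ^T$ vanishes outside the first row of each row group and the first column of each column group. A factorization $\Delta=XY^T$ with $s+t$ columns can be read off in $O(tn)$ operations.

The matrix $C=T^TT$ is positive definite, so its leading principal minors are nonzero. From $Z^TZ=I-e_ne_n^T$ we get
$$C-ZCZ^T=\Delta^TT+ZT^TZ^T\Delta-uu^T,\qquad u=ZT^Te_n.$$
This gives a factorization with $2(s+t)+1$ columns, which is computed by $O(t)$ products with $T^T$. Apply the Proposition to $T$ and $C$, and use $T^{-1}=C^{-1}T^T$. □

Next we show that the difference errors do not spoil the order.

**Lemma 3.3.** Under Assumptions 1 and 2 there are $\delta,C_0>0$, with $C_0\delta\le1/2$, that have the following property. If $\|x^0-x^*\|\le\delta$ and a cycle starts at a point $x$ with $0<\varepsilon=\|x-x^*\|\le\delta$, then the cycle is well defined and
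$$\|x_i-x^*\|\le C_0\,\varepsilon\,\|x_{i-1}-x^*\|,\qquad i=1,\dots,m. \tag{3.4}$$
The constants depend only on $n,s,t,L$, the radius in Assumption 1, and positive lower and upper bounds for the eigenvalues of $\nabla^2f(x^*)$.

**Proof.** The constants in $O(\cdot)$ below depend only on the listed quantities. Let $H=\nabla^2f(x^*)$.

The function $H'\mapsto\max_{\tau\in S}|\det G(H',\tau)|$ is continuous. By Lemma 3.1 it has a lower bound $3\xi>0$ on the compact set of symmetric matrices obeying the eigenvalue bounds. For small $\delta$,
$$|\det G(\nabla^2f(x^0),\tau)-\det G(H,\tau)|\le\xi\qquad\text{for all }\tau\in S.$$
Hence the chosen $\tau$ satisfies $|\det G(H,\tau)|\ge\xi$. From now on $A$ and $G$ refer to this $H$ and $\tau$. In particular, $\|G^{-1}\|=O(1)$.

Since $\|D\|\le1$, we have
$$\|\mathcal A(w)-Aw\|=\Big\|D\int_0^1\big(\nabla^2f(x+\theta Dw)-H\big)Dw\,d\theta\Big\|\le L(\varepsilon+\|w\|)\|w\|, \tag{3.5}$$
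provided that $\varepsilon+\|w\|$ is less than the radius in Assumption 1. We apply (3.5) in three inductions of length at most $N$. In each of them the arguments $w$ are $O(\varepsilon)$, so this proviso holds for small $\delta$.

First consider the moments. We have $0<h=O(\varepsilon)$, and induction on $j$ gives
$$W_j=h\big(A^jU_s+O(\varepsilon)\big),\qquad j=0,\dots,N.$$
Thus $\widetilde G=G+O(\varepsilon)$. For small $\delta$, the matrix $\widetilde G$ is nonsingular and $\widetilde G^{-1}=G^{-1}+O(\varepsilon)$. By construction it has the block Hankel structure exactly, so Lemma 3.2 applies.

Next let $\|r\|=O(\varepsilon)$. In Step 1 of Solve, induction gives $w_j=A^jDr+O(\varepsilon\|r\|)$. Consequently
$$y=G^{-1}K_t(A)^TDr+O(\varepsilon\|r\|).$$
In Step 3, downward induction gives
$$z_j=\sum_{i=j}^{p-1}A^{i-j}U_sy_i+O(\varepsilon\|r\|).$$
Hence $z_0=K_s(A)y+O(\varepsilon\|r\|)$, and (2.2) yields
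$$\mathrm{Solve}(x,\widetilde G,r)=H^{-1}r+O(\varepsilon\|r\|). \tag{3.6}$$

Finally, suppose that $\|x_{i-1}-x^*\|\le\varepsilon$. Then
$$\nabla f(x_{i-1})=H(x_{i-1}-x^*)+O(\|x_{i-1}-x^*\|^2),$$
and (3.6) gives (3.4) for this $i$, with $C_0$ independent of $i$. Reduce $\delta$ so that $C_0\delta\le1/2$. Then $\|x_i-x^*\|\le\varepsilon$, and induction on $i$ completes the proof. □

**Theorem 3.4.** Under Assumptions 1 and 2, Algorithm NK$(s,t,m)$ is well defined and converges to $x^*$ when $x^0$ is close enough to $x^*$. There is an absolute constant $c_0>0$ such that its efficiency satisfies
$$\Gamma\ge\underline\Gamma(s,t,m):=\frac{\ln(m+1)}{(s+m)NQ+c_0(t+m)\,t\,n\lambda^3}. \tag{3.7}$$

**Proof.** Convergence follows from Lemma 3.3. Let $y^k$ be the starting points of the cycles. By (3.4),
$$\|y^k-x^*\|\le C_0^m\|y^{k-1}-x^*\|^{m+1},$$
so $\varrho(\{y^k\})\ge m+1$.

Step 1 of a cycle uses $sN$ applications of $\mathcal A$ and $stN\le4tn$ divisions. We charge $\nabla f(x)$ to the first inexact Newton step. Step 2 costs $O(t^2n\lambda^3)$. Each of the $m$ inexact Newton steps uses one gradient, two products with $D$, $N-1$ applications of $\mathcal A$, and one Hankel solve. Its cost is therefore $NQ+O(tn\lambda^2)$. Adding these costs gives (3.7). □

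**Remark.** The bound does not depend on additions being free. If all arithmetic operations are counted, the same proof gives (3.7) with $Q=Q_g+5n$.

## 4 A concrete algorithm

When gradients are very expensive and $\mu<1$, it is better to evaluate the Hessian than to use $n$ differences. We therefore also allow Shamanskii's method [4], in which a cycle factors $\nabla^2f(x)$ and takes the $m$ steps
$$x_i=x_{i-1}-\nabla^2f(x)^{-1}\nabla f(x_{i-1}).$$
Since $\nabla^2f(x)^{-1}=\nabla^2f(x^*)^{-1}+O(\varepsilon)$, the last paragraph of the proof of Lemma 3.3 applies to it. Each step after the first costs $Q_g+n^2$, so its efficiency is at least
$$\underline\Gamma_{\rm S}(m)=\frac{\ln(m+1)}{Q_H+Q_g+Q_{\rm CF}+(m-1)(Q_g+n^2)}. \tag{4.1}$$

**Algorithm NK**

Maximize (3.7) over $(s,t,m)$ and (4.1) over $m$. Run the method that has the larger bound, with its maximizing parameters. □

Both maxima exist, because $s,t\le n$ and both bounds are positive and tend to 0 as $m\to\infty$. We denote the efficiency of this algorithm by $\Gamma^{\rm NK}$, and put
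$$\eta=\min\{n,\sqrt Q\}.$$
Note that $\ln\eta\ge\frac12\ln n$.

**Theorem 4.1.** There are absolute constants $c_1$ and $n_1$ such that, for all $n\ge n_1$ and $Q_g\ge0$,
$$\Gamma^{\rm NK}\ge\max_{s,t,m}\underline\Gamma(s,t,m)\ge\Big(1-c_1\frac{\ln\ln n}{\ln n}\Big)\frac{\ln\eta}{n(Q_g+2n)}. \tag{4.2}$$

**Proof.** Take
$$m=\lfloor\eta/\lambda^4\rfloor,\qquad s=\lambda m,\qquad t=\lambda^2m.$$
Since $\sqrt n\le\eta\le n$, we have $1\le m\le s\le t\le n$ for large $n$.

From $N\le n/s+n/t+1$ and $s\le n/\lambda$ we obtain $sN\le n(1+2/\lambda)$. Hence
$$(s+m)N\le n(1+1/\lambda)(1+2/\lambda).$$
From $t\le\sqrt Q/\lambda^2$ we obtain
$$(t+m)\,t\,n\lambda^3\le2nQ/\lambda.$$
So the denominator of (3.7) is at most $nQ(1+O(1/\lambda))$. Its numerator is at least $\ln\eta-4\ln\lambda$. Together with $\ln\eta\ge\frac12\ln n$, this proves (4.2). □

## 5 Comparison of efficiencies

Define the efficiency ratio
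$$R=\Gamma^{\rm NK}/v^{\rm N}.$$
The following theorem is our main result.

**Theorem 5.1.** Suppose that Assumptions 1 and 2 and relation (1.2) hold. For every $\epsilon\in(0,1)$ and $\tilde\mu\in(0,1]$ there is $n_0$ such that, for all $n\ge n_0$, $\mu\in[\tilde\mu,1]$ and $Q_g\ge0$,
$$R\ge(1-\epsilon)\max\Big\{\log_2n,\ \frac{\mu Q_g+n^2/6}{Q_g+2n}\,\log_2\eta\Big\}. \tag{5.1}$$
In particular, if $Q_g\le\kappa n$, then
$$R\ge\frac{1-\epsilon}{12(\kappa+2)}\,n\log_2n. \tag{5.2}$$

**Proof.** By (3.2), $1/v^{\rm N}\ge n(\mu Q_g+n^2/6)/\ln2$. Combined with Theorem 4.1, this gives the second term of (5.1).

For the first term take $m=\lceil n/\lambda\rceil$ in (4.1). Then
$$(m-1)(Q_g+n^2)\le\frac{nQ_g+n^3}{\lambda}\le\frac{6+1/\tilde\mu}{\lambda}\,(Q_H+Q_{\rm CF}),$$
so
$$R\ge\frac{\log_2(n/\lambda)}{1+(6+1/\tilde\mu)/\lambda}=(1-o(1))\log_2n.$$

Finally, (5.2) follows from (5.1) and $\log_2\eta\ge\frac12\log_2n$. □

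**Remark.** We compare (5.1) with the guarantees for the earlier methods, using the elementary inequality
$$\frac{\ln(a+\sigma)}{1+\sigma/a}\le1+\ln a\qquad(a\ge1,\ \sigma\ge0). \tag{5.3}$$

(1) The ratio $R^*$ of ref. [3] is $\max_\sigma v(\sigma)/v^{\rm N}$, where $v$ is given by formula (4.3) of that paper. That formula shows that $v(\sigma)\le\underline\Gamma_{\rm S}(\sigma+1)$. Hence $R\ge R^*$ for every $n\ge2$. Moreover $Q_H+Q_g+Q_{\rm CF}\le(n+1)(Q_g+n^2)$, so (5.3) with $a=n+1$ gives
$$R^*\le\frac{1+\ln(n+1)}{\ln2}.$$
Therefore $R/R^*\to\infty$ whenever $Q_g=o(n^2)$.

(2) The Newton-CG method with $n$ inner iterations has order 2 at cost $\Theta(nQ)$. The bound (4.2) is larger than the resulting bound by a factor of order $\ln n$, for every $Q_g$.

(3) Let $Q_g\ge n$. Suppose that a dense inverse Hessian is obtained at cost $nQ_g$, with the inversion itself free of charge, and is used $m$ times at cost $n^2$ each. By (5.3) with $a=Q_g/n$, the resulting bound satisfies
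$$\frac{\ln(m+1)}{nQ_g+mn^2}\le\frac{1+\ln(Q_g/n)}{nQ_g}.$$
This covers both the storage of all CG directions and inversion by fast matrix multiplication.

For $\mu=1$ the guaranteed ratios are as follows.

| Method | $Q_g=\Theta(n)$ | $Q_g=n^\gamma$, $1<\gamma<2$ |
|---|---|---|
| Newton-PCG [3] | $\Theta(\ln n)$ | $\Theta(\ln n)$ |
| Newton-CG | $\Theta(n)$ | $\Theta(n^{2-\gamma})$ |
| Reused dense inverse | $O(n)$ | at most $(\gamma-1+o(1))\,\frac16n^{2-\gamma}\log_2n$ |
| Algorithm NK | $\Theta(n\ln n)$ | at least $(\gamma/2-o(1))\,\frac16n^{2-\gamma}\log_2n$ |

It remains to see how far (5.1) is from the best possible. Let $\mathcal F$ be the class of functions on $R^n$ whose Hessian is 1-Lipschitz and satisfies $\|\nabla^2f(x)-I\|\le1/2$ everywhere. We call a deterministic method *admissible* if it meets the following conditions.

(a) It learns about $f$ only by evaluating gradients at cost $Q_g$ and Hessians at cost $Q_H$. The value of $f$ may be returned with each evaluation.

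(b) Whenever it produces an iterate, its next evaluation is at that iterate.

(c) For some $\delta>0$, it converges to $x^*$ for every $f\in\mathcal F$ and every $x^0$ with $\|x^0-x^*\|\le\delta$.

Here $Q_g$ and $Q_H$ are the prices of black-box evaluations, so methods that inspect a program for $f$ are excluded. Algorithm NK is admissible by Lemma 3.3. To bound all admissible methods we use a resisting oracle, in the manner of Nemirovski and Yudin [19]. One step of the construction is the next lemma.

**Lemma 5.2.** Let $A$ be symmetric, $\theta>0$, $\|A-I\|+\theta\le1/2$ and $b\in R^n$. Let $V\subset V'\ne R^n$ be subspaces. Then there is a symmetric $A'$ which agrees with $A$ on $V$ and satisfies
$$\|A'-A\|\le\theta,\qquad \mathrm{dist}(A'^{-1}b,V')\ge\frac\theta4\,\mathrm{dist}(A^{-1}b,V).$$

**Proof.** Let $z=A^{-1}b$ and $d=\mathrm{dist}(z,V)$. We may assume $d>0$. Write the projection of $z$ on $V^\perp$ as $du$ with $\|u\|=1$, and choose a unit vector $w\perp V'$. Let $F$ vanish on $V$ and act on $V^\perp$ as a reflection, or the identity, taking $u$ to $w$. Then $F$ is symmetric and $\|F\|=1$.

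For $A_1=A+\theta F$ and $z_1=A_1^{-1}b$ we have $z-z_1=\theta dA_1^{-1}w$. The eigenvalues of $A_1$ lie in $[1/2,3/2]$, so $w^T(z-z_1)\ge\theta d/2$. Hence $|w^Tz|$ or $|w^Tz_1|$ is at least $\theta d/4$. Take $A'=A$ or $A'=A_1$ accordingly. □

**Theorem 5.3.** If $n\ge2$, $Q_g>0$ and (1.2) holds, then every admissible method satisfies
$$\Gamma\le\frac{\ln(4n)}{\mu(n-1)Q_g}, \tag{5.4}$$
even if its arithmetic is free.

**Proof.** Choose a small $r_0\le\min\{\delta,1/4\}$ and put $r_{j+1}=r_j^{4n}$. We may assume $n\sum_jr_j^2\le1/2$. Fix a smooth function $\chi$ which equals 1 for $\|z\|\le1/2$ and 0 for $\|z\|\ge1$. Start the method at $x^0=0$. If it stops, we regard it as repeating its last query forever.

We answer the queries in stages. At the start of stage $j$ we have a smooth function $f_j$, a point $a_j$ and a symmetric matrix $H_j$ with these properties:

- The function $f_j$ agrees with all answers given so far.
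- On the closed ball $B_j$ of center $a_j$ and radius $r_j$, it is a quadratic with Hessian $H_j$ and stationary point $a_j$.
- No earlier query point lies in $B_j$.
- $\|H_j-I\|\le n\sum_{i<j}r_i^2$.

Initially $f_0=\frac12\|x\|^2$, $a_0=0$ and $H_0=I$.

In stage $j$ write $r=r_j$, $z=x-a_j$ and $b=r^3H_je_1$. For symmetric $A$ define
$$f_A(x)=f_j(x)+\chi(z/r)\Big(\tfrac12z^T(A-H_j)z-b^Tz\Big).$$
Begin with $A=H_j$ and $V=\{0\}$, so that $\mathrm{dist}(A^{-1}b,V)=r^3$. At a query point $x$, put $V'=V+\mathrm{span}\{x-a_j\}$ and apply Lemma 5.2 with $\theta=r^2$. Replace $(A,V)$ by $(A',V')$ and answer according to $f_A$. The stage ends after its first Hessian query or after $n-1$ queries, whichever comes first. Thus $V'\ne R^n$ throughout.

The answers are consistent. Indeed, the value and gradient of $f_A$ at $x$ depend on $A$ only through $A(x-a_j)$, which later changes in the stage preserve. A Hessian is returned only when $A$ is final, and the query points of previous stages lie outside $B_j$.

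With the final $A$, set $f_{j+1}=f_A$, $H_{j+1}=A$ and $a_{j+1}=a_j+A^{-1}b$. Since $\|A^{-1}b\|\le3r^3$, the ball $B_{j+1}$ lies in $\{\|z\|\le r/2\}$. On that set $f_{j+1}$ equals $\frac12z^TAz-b^Tz$ plus a constant. Every query point $x$ of the stage lies in $a_j+V$, so
$$\|x-a_{j+1}\|\ge r^3(r^2/4)^{n-1}\ge r^{3n}\ge2r_{j+1}. \tag{5.5}$$
Hence the four properties hold for $j+1$.

The derivatives of order $i\le3$ of $f_{j+1}-f_j$ are uniformly $O(r_j^{4-i})$, with constants depending only on $n$ and $\chi$. For small $r_0$, the functions $f_j$ therefore converge, together with three derivatives, to some $f\in\mathcal F$ that agrees with all the answers. The point $x^*=\lim a_j$ lies in every $B_j$ and satisfies $\nabla f(x^*)=0$. In particular $\|x^0-x^*\|\le\delta$, so the run converges to $x^*$ by (c). By (5.5), each query point of stage $j$ is at distance at least $r_{j+1}$ from $x^*$, so the run is infinite.

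Each stage costs at least $P=\mu(n-1)Q_g$. By (b), an iterate $x$ produced at total cost $T$ is queried in a stage $j\le T/P$. Therefore, once $\|x-x^*\|<1$,
$$\ln\ln\frac1{\|x-x^*\|}\le\Big(\frac TP+1\Big)\ln(4n)+\ln\ln\frac1{r_0}. \tag{5.6}$$

Consider a subsequence $\{y^k\}$, and numbers with $1<\varrho'<\varrho(\{y^k\})$ and $\limsup Q[y^{k-1},y^k]<Q'<\infty$. At $x=y^k$, the left side of (5.6) is at least $k\ln\varrho'-O(1)$, while $T\le kQ'+O(1)$. Letting $k\to\infty$ gives $\ln\varrho'/Q'\le\ln(4n)/P$. Subsequences for which no such $\varrho'$ and $Q'$ exist contribute at most 0 to (3.1). This proves (5.4). □

**Theorem 5.4.** Assume (1.2), and let $R^{\rm opt}$ be the supremum of $\Gamma/v^{\rm N}$ over all admissible methods. As $n\to\infty$, uniformly for $Q_g>0$ and $\mu\in(0,1]$,
$$1\le\frac{R^{\rm opt}}R\le\frac{1+o(1)}{\mu}\Big(1+\frac{2n}{Q_g}\Big)\frac{\ln n}{\ln\eta}. \tag{5.7}$$
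For $Q_g\ge n$ and $\mu\in[\tilde\mu,1]$, both $R$ and $R^{\rm opt}$ are
$$\Theta\Big(\Big(1+\frac{n^2}{Q_g}\Big)\ln n\Big), \tag{5.8}$$
with constants depending only on $\tilde\mu>0$.

**Proof.** Algorithm NK is admissible, and dividing (5.4) by (4.2) gives the upper bound in (5.7). For $Q_g\ge n$ and $\mu\ge\tilde\mu$, the right sides of (4.2) and (5.4) are both $\Theta(\ln n/(nQ_g))$, while $1/v^{\rm N}=\Theta(nQ_g+n^3)$. This gives (5.8). □

## 6 Conclusion

Replacing the Cholesky preconditioner by a block Hankel preconditioner, built and applied through gradient differences, combines the low arithmetic cost of Newton-CG with the logarithmic gain from reusing a Hessian. Under the assumptions and cost model of ref. [3], the efficiency ratio rises from order $\ln n$ to order $n\ln n$ when $Q_g=O(n)$. For $Q_g\ge n$ and $\mu$ bounded away from zero, its order of growth (5.8) is optimal among admissible methods.

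The best constant is not determined in general. For $\mu=1$, the gap in (5.7) is at most $2+o(1)$ if $Q_g/n\to\infty$, and it is $1+o(1)$ if $Q_g\ge n^{2-o(1)}$.

The results are local, asymptotic in $n$, and stated for exact arithmetic. The matrix $G$ can be very ill conditioned, so the radius of convergence may shrink rapidly with $n$. We make no claim about floating-point performance, and we do not know whether a numerically stable method can attain the same efficiency.
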